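# The Critical Jump Size for Change Point Estimation by Local Linear Smoothing

Claude

*Autonomous unpublished manuscript*

A regression function with one jump of fixed size is observed at $n$ random points. The jump is located by maximizing the difference of right and left local linear fits with bandwidth $h$, where $h\to0$ and $nh\to\infty$. We ask when this estimate converges at rate $n^{-1}$. The design density and the noise scale are continuous and positive, the regression function is continuous off the jump, the one-sided kernel is smooth and vanishes only at its outer end, and the centered i.i.d. errors need only a first moment. Whenever $nh/\log n$ has a limit in $[0,\infty]$, we compute a critical jump size above which the rate holds and below which it fails. A necessary and sufficient condition for the rate to hold at all jump sizes follows, for arbitrary bandwidth sequences. For $h\asymp n^{-\beta}$, $0<\beta<1$, it reads $P(|\varepsilon|>x)=o(x^{-1/(1-\beta)})$. We also extend the compound Poisson approximation of Grégoire and Hamrouni to the whole smoothing window and correct its limit. When the rate holds, the errors are atomless with finite variance, the continuous part of the regression function is $C^2$, and $nh^5$ has a finite limit, we obtain the limit law of the estimate.

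*AMS subject classifications:* 62G08; 62G20; 60F10.

*Key words and phrases:* change points; local linear regression; compound Poisson processes; Erdős–Rényi laws; heavy tails.

## 1. INTRODUCTION

Thresholds in eligibility rules, dose-response curves and signals all lead to regression functions with a jump at an unknown point. A simple way to find that point is to smooth the data separately on the two sides of each candidate $t$ and to look for the largest gap $\hat\gamma(t)$ between the fits. This paper determines how much smoothing the method needs in order to reach the rate $n^{-1}$.

Kernel versions of the method were studied by Müller [22] and Wu and Chu [25]. Loader [19] obtained the rate $n^{-1}$ for local polynomial fits under a regular design and Gaussian noise, and Gijbels *et al.* [13] reached it by a two-step procedure. Grégoire and Hamrouni [14] considered local linear fits under a random design and errors of finite variance. Their main theorem states that, near the jump point $\tau$, a rescaled version of $\hat\gamma$ converges on compact sets to a compound Poisson process with drift. They infer the rate $n^{-1}$ for every bandwidth with $h\to0$ and $nh\to\infty$.

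Later work treats jumps in derivatives (Huh and Park [16]), dependent data (Lin *et al.* [18]), regression discontinuity designs (Porter and Yu [23]), and moving sums of time series (Eichinger and Kirch [8], Cho and Kirch [5]). These papers give sufficient conditions. The usual way to control a smoother over the whole interval is a uniform bound such as that of Einmahl and Mason [9]. With $\alpha>2$ moments, this bound requires $nh$ to be at least of order $n^{2/\alpha}$, up to logarithms. We know of no earlier necessary and sufficient condition for the rate $n^{-1}$.

We prove three results under conditions (A1)–(A5) below, which ask only for continuity off the jump and a first moment of the errors.

The first is an expansion of $\hat\gamma$ that is uniform over the whole window $|t-\tau|\le h$. It shows that the compound Poisson limit has no drift, so that the formula in [14] must be amended. Driftless limits are familiar in threshold models (see Chan [4], Grønneberg *et al.* [15], and also [23]), and we claim no novelty for their form.

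The second is our principal result. Convergence near $\tau$ does not exclude a higher peak of $\hat\gamma$ elsewhere, and the rate $n^{-1}$ does not in fact hold for all bandwidths. When $nh/\log n$ has a limit, we compute the critical height $\gamma^*$ of the false peaks for every error law. The rate holds for jumps larger than $\gamma^*$ and fails for smaller ones. In particular, with $\alpha>1$ moments it is enough that $nh\asymp n^{1/\alpha}$, and this exponent cannot be lowered. If $nh=o(\log n)$, the rate fails for every jump, even with bounded errors.

The third result gives the limit law of the estimate under some further regularity. The limit process is maximal on a whole interval. The estimate goes to one of its ends, with a probability that depends on the curvature of the regression function and on $\lim nh^5$.

Our treatment of logarithmic windows follows the idea of the Erdős–Rényi law [10]. Related Poisson large deviations were used by Deheuvels and Mason [6] for empirical increments, and by Maumy and Varron [20] for the Nadaraya–Watson estimate at a fixed point. The rate function we use has the form known for M-estimates (see Arcones [1]). For longer windows, false peaks are made by large errors. This effect is known for maximal increments of random walks with regularly varying or certain subexponential tails (Mikosch and Račkauskas [21], Lanzinger and Stadtmüller [17]). A thinning inequality allows us to dispense with any regularity of the tail.

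Section 2 fixes the model and the notation. Section 3 states the theorems and derives their corollaries. Section 4 gives examples and describes what is left open. The main proofs are in Section 5.

## 2. THE MODEL AND SOME PRELIMINARIES

Let $(X_i,\varepsilon_i)$ be independent copies of $(X,\varepsilon)$, where $X\in[0,1]$ is independent of $\varepsilon$. We observe $(X_i,Y_i)$, $i\le n$, with

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad m=m_0+\gamma\,\mathbb I_{[\tau,1]}.$$

The jump size $\gamma>0$ and the point $\tau\in(0,1)$ are fixed. The following conditions are in force throughout.

(A1) The density $f$ of $X$ and the function $\sigma$ are continuous and strictly positive on $[0,1]$.

(A2) The function $m_0$ is continuous on $[0,1]$.

(A3) $0<E|\varepsilon|<\infty$ and $E\varepsilon=0$.

(A4) The kernel $K$ belongs to $C^2[0,1]$, is positive on $[0,1)$, and is zero on $[1,\infty)$.

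(A5) The bandwidth $h=h_n$ tends to zero, and $k=nh\to\infty$.

Conditions (A2) and (A3) are weaker than those of [14]. That paper states only continuity for the kernel, but its example $K(u)\propto1-u^2$ satisfies (A4).

Put $p(u)=(1,u)^\top$, and let $e_1,e_2$ be the unit vectors of $\mathbb R^2$. Given $t$, write $u_i=|X_i-t|/h$. The sums $\sum^+$ and $\sum^-$ run over $X_i\in(t,t+h]$ and $X_i\in(t-h,t]$ respectively. The one-sided fits are

$$S_\pm(t)=\frac1k\sum\nolimits^\pm K(u_i)p(u_i)p(u_i)^\top,\qquad \hat\theta_\pm(t)=S_\pm(t)^{-1}\frac1k\sum\nolimits^\pm K(u_i)p(u_i)Y_i .$$

Set $\hat m_\pm=e_1^\top\hat\theta_\pm$ and $\hat\gamma=\hat m_+-\hat m_-$, with $\hat\gamma(t)=-\infty$ if either matrix is singular. The supremum of $\hat\gamma$ may be a one-sided limit. We therefore define $\hat\tau$ as the smallest maximizer on $[h,1-h]$ of the upper semicontinuous envelope of $\hat\gamma$.

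Let $K_l=\int_0^1u^lK$ and $\mathbf K=\int_0^1Kpp^\top$. The equivalent kernel is

$$M(u)=e_1^\top\mathbf K^{-1}p(u)K(u)=\frac{K_2-K_1u}{K_0K_2-K_1^2}K(u).$$

It satisfies $\int M=1$ and $\int uM=0$, and $\mu_2=\int u^2M$ is negative by the Cauchy–Schwarz inequality. Since $M(0)>0$ and $M$ changes sign once, there is $c_0>0$ such that

$$\int_0^vM(u)\,du\ge c_0v,\qquad 0\le v\le1. \tag{1}$$

Besides the inequalities of Chernoff and Bernstein, we use three standard facts.

**(P)** The observations with $X_i$ in a set $I$ form a point process within total variation distance $P(X\in I)$ of the Poisson process with the same mean measure [2, Chap. 1].

**(B)** Let $S$ be a sum of independent variables with values in $[0,b]$, whose second moments add up to at most $v$. Then $P(S-ES>y)\le(ev/(by))^{y/b}$ for $y>0$ [3].

**(C)** Let $\bar S_r$ be the mean of $r$ i.i.d. vectors in $\mathbb R^d$ with log-Laplace transform $\Lambda$, which may be infinite. For every $\eta>0$, $\liminf r^{-1}\log P(|\bar S_r|<\eta)\ge\inf_\lambda\Lambda(\lambda)$ [7, Corollary 6.1.6].

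The letter $C$ denotes constants that do not depend on $n$.

## 3. THE MAIN RESULTS

We begin near $\tau$, with the deviation process

$$Z_n(z)=k\{\hat\gamma(\tau+z/n)-\hat\gamma(\tau)\},\qquad |z|\le k .$$

The other normalizations allowed in [14] differ from this one by convergent changes of scale. Let $I_n(z)$ be the set of $i$ with $X_i\in(\tau,\tau+z/n]$ if $z\ge0$, and with $X_i\in(\tau+z/n,\tau]$ if $z<0$. With $\pm$ denoting the sign of $z$, put

$$W_n(z)=-\frac{M(0)}{f(\tau)}\sum_{i\in I_n(z)}\big(\gamma\pm2\sigma(\tau)\varepsilon_i\big),\qquad Z(z)=-\frac{M(0)}{f(\tau)}\sum_{j\le N^\pm(|z|)}\big(\gamma\pm2\sigma(\tau)\varepsilon_j^\pm\big).$$

Here $N^\pm$ are Poisson processes of rate $f(\tau)$, the $\varepsilon_j^\pm$ are copies of $\varepsilon$, and all are independent. We take the right-continuous version of $Z$.

**THEOREM 3.1.** *Under* (A1)–(A5) *the following hold.*

(a) *Uniformly in $|z|\le k$,*

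$$Z_n(z)=W_n(z)+\gamma k\int_0^{|z|/k}\{M(0)-M(u)\}\,du+o_P(1)(1+|z|).$$

(b) *$Z_n\Rightarrow Z$ in $\mathscr D[-R,R]$ for every $R>0$.*

(c) *$\hat\gamma(\tau)\to\gamma$ in probability, and $\sup_{|z|\le k}\{Z_n(z)+\tfrac12c_0\gamma|z|\}=O_P(1)$.*

In this normalization the limit stated in [14, Theorem 3.1] is $2Z(z)-M(0)\gamma|z|$. Noiseless data with constant $m_0$ give a quick check that no drift can be present. For such data $\hat\gamma(t)=\gamma$ exactly between the two design points adjacent to $\tau$.

We now define the critical jump size. Suppose that

$$k/\log n\to c\in[0,\infty]. \tag{2}$$

Every bandwidth sequence has subsequences satisfying (2), and all our proofs apply along subsequences.

*The case $c<\infty$.* For $\theta,\lambda\in\mathbb R^2$ let

$$\psi_\theta(u,y)=K(u)p(u)\{y-p(u)^\top\theta\},\qquad H(\lambda,\theta)=\int_0^1\big(1-Ee^{\lambda^\top\psi_\theta(u,\varepsilon)}\big)\,du,$$

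and let $J(\theta)=\sup_\lambda H(\lambda,\theta)\in[0,1]$. Call a triple $(x,\theta_+,\theta_-)\in[0,1]\times\mathbb R^2\times\mathbb R^2$ *admissible* if $cf(x)\{J(\theta_+)+J(\theta_-)\}\le1$. We set

$$\gamma^*=\sup\big\{\sigma(x)\,e_1^\top(\theta_+-\theta_-):(x,\theta_+,\theta_-)\text{ admissible}\big\}. \tag{3}$$

*The case $c=\infty$.* Let

$$q_n(a)=\frac1h\,P\Big(\sum_{i\le k}(|\varepsilon_i|-E|\varepsilon|)>ak\Big),\qquad D=\|M\|_\infty\max_x\frac{\sigma(x)}{f(x)} .$$

With $\inf\emptyset=\infty$, we set

$$\gamma^*=Da^*,\qquad a^*=\inf\{a>0:q_n(a)\to0\}. \tag{4}$$

**THEOREM 3.2.** *Assume* (A1)–(A5) *and* (2).

(a) *If $\gamma>\gamma^*$, then $n(\hat\tau-\tau)=O_P(1)$.*

(b) *If $\gamma<\gamma^*$, then $\limsup P(|\hat\tau-\tau|>h)>0$, so that $n(\hat\tau-\tau)$ is not bounded in probability. This probability tends to one if $c<\infty$. It also tends to one if $c=\infty$ and $q_n(a)\to\infty$ for some $a>\gamma/D$.*

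(c) *Let $c<\infty$. Then $\gamma^*>0$, and $\gamma^*$ is finite if and only if*

$$c\min f>1\quad\text{and}\quad Ee^{s|\varepsilon|}<\infty\ \text{ for some }s>0. \tag{5}$$

The proof is given in Section 5. We draw two consequences, in which (2) is not assumed.

**COROLLARY 3.1.** *Under* (A1)–(A5), *$n(\hat\tau-\tau)=O_P(1)$ holds for every $\gamma>0$ if and only if*

$$nh/\log n\to\infty\quad\text{and}\quad q_n(a)\to0\ \text{ for every }a>0 .$$

*If $|\varepsilon|$ has an exponential moment, the second condition follows from the first.*

*Proof of Corollary* 3.1. If the first condition fails, then (2) holds along a subsequence with $c<\infty$. By parts (b) and (c) of Theorem 3.2, the rate fails for small $\gamma$. If the first condition holds, the second says exactly that $\gamma^*=0$. With an exponential moment, Chernoff's bound gives $q_n(a)\le ne^{-\nu k}$ for large $n$ and some $\nu=\nu(a)>0$. ∎

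**COROLLARY 3.2.** *Assume* (A1)–(A4), *let $h\asymp n^{-\beta}$ with $0<\beta<1$, and put $\alpha=1/(1-\beta)$. For each $\gamma>0$,*

$$n(\hat\tau-\tau)=O_P(1)\iff \lim_{x\to\infty}x^\alpha P(|\varepsilon|>x)=0 .$$

*Proof of Corollary* 3.2. Here $c=\infty$ and $n\asymp k^\alpha$. Suppose that the tail condition holds, so that $E|\varepsilon|^r<\infty$ for some $r\in(1,2]$. As in Fuk and Nagaev [11], truncate at $bk$ and apply (B) with $v=O(k^{3-r})$. This gives

$$q_n(a)\le nP(|\varepsilon|>bk)+O\big(nk^{-(r-1)a/b}\big).$$

For small $b$ both terms tend to zero. Hence $\gamma^*=0$.

Conversely, the event in $q_n(a)$ occurs whenever $\max_{i\le k}|\varepsilon_i|>(a+E|\varepsilon|)k$. If $q_n(a)\to0$ for some $a$, it follows that $nP(|\varepsilon|>Cn^{1/\alpha})\to0$ for some $C$, which is the tail condition. So $\gamma^*=\infty$ when that condition fails. ∎

We turn to the limit law. Suppose that $\varepsilon$ has no atoms. Then $Z$ almost surely takes distinct values on its intervals of constancy, and it tends to $-\infty$ in both directions. It is therefore maximal on a single interval $[T_-,T_+)$. The position of the estimate in this interval is decided by the slope of $Z_n$, which vanishes in the limit. Put

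$$Q=-M'-M(0)M,\qquad b_\tau=M(0)|\mu_2|\,m_0''(\tau),\qquad s_\tau^2=\frac{2\sigma^2(\tau)}{f(\tau)}\int_0^1Q^2 .$$

Integration by parts gives

$$\int Q=0,\qquad\int uQ=1,\qquad\int u^2Q=M(0)|\mu_2|. \tag{6}$$

In particular $s_\tau>0$.

**THEOREM 3.3.** *Assume* (A1)–(A5). *Suppose that $m_0$ is $C^2$ near $\tau$, that $\varepsilon$ is atomless with $E\varepsilon^2=1$, and that $\sqrt{nh^5}\to\kappa\in[0,\infty]$, with $m_0''(\tau)\ne0$ if $\kappa=\infty$. If $n(\hat\tau-\tau)=O_P(1)$, then*

$$n(\hat\tau-\tau)\Rightarrow(1-\zeta)T_-+\zeta T_+ .$$

*Here $\zeta$ is a Bernoulli variable independent of $Z$, with $P(\zeta=1)=\Phi(\kappa b_\tau/s_\tau)$, and $\Phi$ is the standard normal distribution function.*

## 4. EXAMPLES AND RELATED ISSUES

*Power bandwidths.* For $h\asymp n^{-1/5}$, the rate $n^{-1}$ holds exactly when $P(|\varepsilon|>x)=o(x^{-5/4})$, so a finite variance is not needed. The rate holds for all error laws of finite variance exactly when $\beta\le1/2$. On the boundary of Corollary 3.2, the probability of finding the right window has a nontrivial limit.

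**PROPOSITION 4.1.** *Assume* (A1)–(A4). *Let $k\sim n^{1/\alpha}$ and $P(|\varepsilon|>x)\sim C_0x^{-\alpha}$, with $\alpha>1$ and $C_0>0$. Then*

$$P(|\hat\tau-\tau|\le h)\to\exp\Big\{-C_0\big(\|M\|_\infty/\gamma\big)^\alpha\int_0^1\sigma^\alpha f^{1-\alpha}\Big\}.$$

The proof is at the end of Section 5.3.

*Stretched exponential tails.* Let $P(|\varepsilon|>x)=\exp(-x^r)$ with $0<r<1$, and let $k\sim b(\log n)^{1/r}$. For this law $\log\{hq_n(a)\}\sim-(ak)^r$, a result that goes back to A. V. Nagaev (see [12]). Hence $q_n(a)=n^{1-(ab)^r+o(1)}$ and $\gamma^*=D/b$. For $K(u)=1-u^2$ one has $\|M\|_\infty=96/19$.

*Logarithmic windows.* The bound $J\le1$ reflects the fact that a half window near $x$ is empty with probability about $e^{-kf(x)}$. A line fitted to a sparse window can extrapolate very badly, as Seifert and Gasser [24] showed for finite samples. By Theorem 3.2, if $c\min f\le1$, this effect defeats every jump, however small the noise.

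*What is left open.* Theorem 3.2 does not decide the case $\gamma=\gamma^*$, and Theorem 3.3 does not cover errors with atoms. Our necessary conditions concern the estimate $\hat\tau$. They are not lower bounds for other procedures.

## 5. PROOFS OF THE THEOREMS

### 5.1. *The Deviation Process: Proof of Theorem* 3.1

Write $f_0=f(\tau)$, $z_i=n(X_i-\tau)$ and $N_n(z)=\#I_n(z)$. We regard the fits as functions of $z=n(t-\tau)$. All remainders are uniform in $z$.

Only observations with $|z_i|\le2k$ are involved, so by (P) we may take them to form a Poisson process. We build it from the ingredients of $Z$, by setting

$$N_n(z)=N^\pm(\ell_n(z)),\qquad \ell_n(z)=\frac1{f_0}\Big|\int_0^zf(\tau+y/n)\,dy\Big|=|z|(1+o(1)),$$

and giving the error $\varepsilon_j^\pm$ to the $j$th point on each side. As before, right-continuous versions are understood. Then $W_n$ is $Z$ composed with a time change that tends to the identity. So $W_n\to Z$ almost surely in $\mathscr D[-R,R]$, and (b) will follow from (a).

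Let $r_i=m_0(X_i)-m_0(\tau)+\sigma(X_i)\varepsilon_i$, and put

$$A(z)=\operatorname{sgn}(z)N_n(z)-f_0z,\qquad B(z)=\operatorname{sgn}(z)\sum_{i\in I_n(z)}r_i .$$

By continuity, $r_i=\sigma(\tau)\varepsilon_i+o(1)(1+|\varepsilon_i|)$. The strong law of large numbers, applied to $N^\pm$, $(\varepsilon_j^\pm)$ and $(|\varepsilon_j^\pm|)$, gives

$$B(z)=\operatorname{sgn}(z)\,\sigma(\tau)\sum_{i\in I_n(z)}\varepsilon_i+o_P(1)(1+|z|) \tag{7}$$

and, for each $\delta>0$,

$$\sup_{|z|\le2k}\{|A(z)|+|B(z)|-\delta|z|\}=O_P(1). \tag{8}$$

In particular $|A|+|B|$ is both $o_P(k)$ and $O_P(1)(1+|z|)$.

Let $g\in C^2[0,1]$ with $g(1)=0$, and let $F$ be $A$ or $B$. Let $\Gamma_F^\pm(z)$ be the integral of $g(|y-z|/k)\,dF(y)$ over $(z,z+k]$ and over $(z-k,z]$ respectively. Integration by parts yields

$$\Gamma_F^\pm(z)=\mp g(0)F(z)\mp\int_0^1g'(u)F(z\pm ku)\,du .$$

The function $g'\mathbb I_{[0,1]}$ has bounded variation, so a translation by $z/k$ changes it by $O(|z|/k)$ in $L^1$. Since $\sup|F|=o_P(k)$, we get for $|z|\le k$

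$$\Gamma_F^\pm(z)=o_P(k),\qquad \Gamma_F^\pm(z)-\Gamma_F^\pm(0)=\mp g(0)F(z)+o_P(1)|z|. \tag{9}$$

First take $g=Kpp^\top$, entry by entry. Then $S_\pm=f_0\mathbf K+\Gamma_A^\pm/k$, and hence

$$S_\pm(z)^{-1}=(f_0\mathbf K)^{-1}+o_P(1),\qquad S_\pm(z)^{-1}-S_\pm(0)^{-1}=O_P(1)\frac{1+|z|}k. \tag{10}$$

Now write $Y_i=m_0(\tau)+r_i+\gamma\mathbb I\{z_i\ge0\}$. The constant cancels in $\hat\gamma$.

With $g=Kp$, the $r_i$ contribute $e_1^\top S_\pm^{-1}\Gamma_B^\pm$ to $k\hat m_\pm$. By (9) and (10), they contribute $o_P(1)$ to $\hat\gamma(\tau)$, and they contribute $-2M(0)B(z)/f_0+o_P(1)(1+|z|)$ to $Z_n(z)$.

The step differs from $\gamma\mathbb I\{z_i>z\}$ only for $i\in I_n(z)$, and both fits reproduce constants. The step thus contributes $\gamma$ to $\hat\gamma(\tau)$. By (10), its contribution to $Z_n(z)$ is

$$-\frac\gamma{f_0}\sum_{i\in I_n(z)}M(|z-z_i|/k)+o_P(1)N_n(z).$$

For $z>0$ the sum equals

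$$f_0k\int_0^{z/k}M+M(0)A(z)+\frac1k\int_0^zM'\Big(\frac{z-y}k\Big)A(y)\,dy,$$

and the last term is $o_P(1)z$. The case $z<0$ is symmetric. Altogether,

$$Z_n(z)=-\gamma k\int_0^{|z|/k}M-\frac{M(0)}{f_0}\{\gamma\operatorname{sgn}(z)A(z)+2B(z)\}+o_P(1)(1+|z|).$$

With (7), this is (a). With (1) and (8), it gives (c). ∎

### 5.2. *Logarithmic Windows: Proof of Theorem* 3.2 *for* $c<\infty$

Call $t\in[h,1-h]$ *far* if $|t-\tau|>h$, and let $G_n$ be the supremum of $\hat\gamma$ over the far points. By Theorem 3.1(c), the supremum of $\hat\gamma$ over $[\tau-h,\tau+h]$ tends to $\gamma$ in probability, and its envelope is maximized on that interval within $O_P(1/n)$ of $\tau$. For any $c$, parts (a) and (b) of Theorem 3.2 therefore follow from

$$P(G_n>\gamma')\to0\qquad\text{for }\gamma'>\gamma^*, \tag{11}$$

$$\limsup P(G_n>\gamma')>0\qquad\text{for }0<\gamma'<\gamma^*. \tag{12}$$

For the last assertions of (b) we also need the probability in (12) to tend to one for some $\gamma'>\gamma$. In this subsection $c<\infty$.

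**LEMMA 5.1.** *We have $\gamma^*>0$, and $\gamma^*=\infty$ if* (5) *fails. The supremum in* (3) *is unchanged if it is restricted to triples with $J(\theta_+)<1$ and $J(\theta_-)<1$.*

*Proof of Lemma* 5.1. Jensen's inequality gives $J(0)=0$. For $s>0$, let $w=1+s\mathbb I\{\varepsilon>0\}$ and define $a>0$ by $E[w(\varepsilon-a)]=0$. For every real $y$,

$$(1+s)Ee^{y(\varepsilon-a)}\ge E[w\{1+y(\varepsilon-a)\}]\ge1 .$$

So $J(a,0)\le s$, and a small $s$ shows that $\gamma^*>0$.

Choose $\delta>0$ with $P(\varepsilon\ge\delta)\ge\delta$ and $P(\varepsilon\le-\delta)\ge\delta$, and let $\theta=(a,-2a)$. Whenever $|a(1-2u)|\le\delta$, we have $P(\lambda^\top\psi_\theta(u,\varepsilon)\ge0)\ge\delta$ for all $\lambda$. Hence $J(a,-2a)<1$ for every $a$. If $cf(x)\le1$ for some $x$, the triples $(x,(a,-2a),0)$ show that even the restricted supremum is infinite. If $c\min f>1$, the restriction is automatic.

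Finally, suppose that $Ee^{s\varepsilon}=\infty$ for all $s>0$, and let $\theta=(a,0)$ with $a>0$. If $\lambda^\top p$ is positive somewhere on $[0,1]$, then $H(\lambda,\theta)=-\infty$. Otherwise $H(\lambda,\theta)\le0$ by Jensen's inequality. So $J(a,0)=0$ for all $a>0$, and $\gamma^*=\infty$. A heavy left tail is treated in the same way with $\theta_-=(-a,0)$. ∎

For far $t$, put $\tilde\varepsilon_i=(Y_i-m(t))/\sigma(t)$ and $\vartheta_\pm(t)=(\hat\theta_\pm(t)-m(t)e_1)/\sigma(t)$. Within the two windows, $|\tilde\varepsilon_i-\varepsilon_i|\le\omega_n(1+|\varepsilon_i|)$, where $\omega_n\to0$ is nonrandom and does not depend on $t$. Whenever the fits are defined, we have for every $\theta$

$$\sum\nolimits^\pm\psi_\theta(u_i,\tilde\varepsilon_i)=kS_\pm(t)\{\vartheta_\pm(t)-\theta\},\qquad \hat\gamma(t)=\sigma(t)e_1^\top\{\vartheta_+(t)-\vartheta_-(t)\}. \tag{13}$$

**LEMMA 5.2.** *Assume* (5), *and suppose that $cf(x)\{H(\lambda_+,\theta_+)+H(\lambda_-,\theta_-)\}>1$. Then there is $\delta>0$ such that, with probability tending to one,*

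$$\sum\nolimits^+\lambda_+'^{\top}\psi_{\theta_+'}(u_i,\tilde\varepsilon_i)+\sum\nolimits^-\lambda_-'^{\top}\psi_{\theta_-'}(u_i,\tilde\varepsilon_i)<0 \tag{14}$$

*for all far $t$ with $|t-x|<\delta$ and all $\lambda_\pm',\theta_\pm'$ within $\delta$ of $\lambda_\pm,\theta_\pm$.*

*Proof of Lemma* 5.2. Let $\phi(v,y)=\lambda_\pm^\top\psi_{\theta_\pm}(|v|,y)$, with the sign $+$ for $v>0$ and $-$ for $v\le0$. Cover $[h,1-h]$ by $O(1/h)$ cells $[t_0,t_0+\delta h]$ contained in it. For large $n$ and far $t$ in such a cell, the left side of (14) is at most $\sum_i\phi_\delta((X_i-t_0)/h,\varepsilon_i)$, where

$$\phi_\delta(v,y)=\Big\{\sup_{|v'-v|\le\delta}\phi(v',y)+C\delta(1+|y|)\Big\}\mathbb I_{[-1,1+\delta]}(v)$$

and $C$ does not depend on $\delta\le1$. For $s>0$, Markov's inequality bounds the probability that this sum is nonnegative by

$$\exp\Big\{-k\int\big(1-Ee^{s\phi_\delta(v,\varepsilon)}\big)f(t_0+hv)\,dv\Big\}. \tag{15}$$

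The function $H$ is concave in $\lambda$ and vanishes at $\lambda=0$. We can therefore fix $s\in(0,1)$ with $cf(x)\int(1-Ee^{s\phi(v,\varepsilon)})\,dv>1$.

Write $\phi(v,y)=a(v)y+b(v)$, and let $\underline a\le0\le\bar a$ be the infimum and the supremum of $a$. Both values of $H$ are finite and $a$ is piecewise continuous. So the Laplace transform of $\varepsilon$ is finite on $(\underline a,\bar a)$. By (5) it is finite near zero, and hence on a neighborhood of $[s\underline a,s\bar a]$. For small $\delta_0$ and all $\delta\le\delta_0$, we thus have the integrable bound

$$e^{s\phi_\delta(v,\varepsilon)}\le C\big(e^{s(\bar a+C\delta_0)\varepsilon}+e^{s(\underline a-C\delta_0)\varepsilon}\big).$$

Moreover $\phi_\delta\to\phi$ for $v\ne0$ as $\delta\to0$. By dominated convergence and the continuity of $f$, there are $\delta,\nu>0$ such that (15) is at most $n^{-1-\nu}$, for large $n$ and every cell meeting $(x-\delta,x+\delta)$. There are $O(n)$ cells, and the lemma follows. ∎

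*Proof of* (11). By Lemma 5.1 we may assume (5). We first bound the fits. By Dini's theorem, $\int_0^1\exp\{-R^{1/2}K(w^\top p)^2\}\,du\to0$ as $R\to\infty$, uniformly in unit vectors $w$. Together with (5), this gives $H(R^{-1/2}w,Rw)\to1$ uniformly. Fix $R$ so large that $c\min f\cdot H(R^{-1/2}w,Rw)>1$ for all $w$.

Apply Lemma 5.2 with one of $\lambda_\pm$ equal to zero, and take a finite cover of the compact set of pairs $(x,w)$. With probability tending to one, $\sum^\pm w^\top\psi_{Rw}(u_i,\tilde\varepsilon_i)<0$ for all far $t$ and all $w$. If $\vartheta_\pm(t)=\rho w$ with $\rho\ge R$, then (13) makes this sum nonnegative. Hence, with probability tending to one,

$$|\vartheta_\pm(t)|<R\quad\text{at all far }t\text{ where the fits are defined.} \tag{16}$$

Now let $\gamma'>\gamma^*$. The triples with $|\theta_\pm|\le R$ and $\sigma(x)e_1^\top(\theta_+-\theta_-)\ge\gamma'$ form a compact set. None of them is admissible, so Lemma 5.2 applies to each, with suitable $\lambda_\pm$. Take a finite cover by the resulting neighborhoods.

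Suppose that (16) holds and that $\hat\gamma(t)\ge\gamma'$ at a far point. Then $(t,\vartheta_+(t),\vartheta_-(t))$ lies in one of these neighborhoods. By (13), the corresponding sum (14) vanishes at $\theta_\pm'=\vartheta_\pm(t)$. By Lemma 5.2 the probability of this tends to zero. ∎

For the lower bound, let $\Pi_r$ be a Poisson process of points $(u,y)\in[0,1]\times\mathbb R$ with mean measure $r\,du\,P(\varepsilon\in dy)$.

**LEMMA 5.3.** *Let $J(\theta)<1$. There is $\rho>0$ with the following property. For every $\eta>0$ one can find $r$ and $L$ such that, with probability at least $e^{-r(J(\theta)+\eta)}$,*

$$\lambda_{\min}\Big(\sum_{\Pi_r}Kpp^\top\Big)\ge\rho r,\qquad\Big|\sum_{\Pi_r}\psi_\theta\Big|\le\eta r,\qquad\sum_{\Pi_r}(1+|y|)\le Lr. \tag{17}$$

*Proof of Lemma* 5.3. Choose an integer $q$ with $(q-3)/(q+1)>J(\theta)$, and divide $[0,1]$ into $q$ equal intervals. For small $\xi>0$, Chernoff's bound shows that a given interval holds fewer than $\xi r$ points with probability at most $e^{-r/(q+1)}$. So, outside an event of probability at most $2^qe^{-r(q-3)/(q+1)}$, four intervals hold at least $\xi r$ points each.

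Two of these four are nonadjacent and differ from the last interval. On them $K$ is bounded below. For $u$ in one and $u'$ in the other, the smallest eigenvalue of $p(u)p(u)^\top+p(u')p(u')^\top$ is at least $1/(4q^2)$. This gives the first inequality in (17), with $\rho$ independent of $\eta$.

The log-Laplace transform of $\sum_{\Pi_1}\psi_\theta$ is $-H(\cdot,\theta)$. By (C), the second inequality has probability at least $e^{-r(J(\theta)+o(1))}$ as $r\to\infty$ through the integers. By the choice of $q$, the first two inequalities hold together with probability greater than $e^{-r(J(\theta)+\eta)}$ for some $r$. Fix this $r$ and take $L$ large. ∎

*Proof of* (12). Let $\gamma'<\gamma^*$. By Lemma 5.1 there is an admissible triple with $J(\theta_\pm)<1$ and $\sigma(x)e_1^\top(\theta_+-\theta_-)>\gamma'$. Fix $\delta\in(0,1/2)$, and then $\eta\in(0,\delta)$ such that

$$(1-\delta)cf(x)\{J(\theta_+)+J(\theta_-)+2\eta\}<1 .$$

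Lemma 5.3 provides $r_+$ and $r_-$, with common values of $\rho$ and $L$.

Take a closed subinterval of $[0,1]\setminus\{\tau\}$ of length $1/\log n$, at distance $O(1/\log n)$ from $x$. By (P), the data in it may be taken to be Poisson. It contains $n^{1-o(1)}$ disjoint windows $(t-h,t+h]$, whose data are then independent.

In each half window, the pairs $(u_i,\varepsilon_i)$ have intensity $kf(x)(1+o(1))$ with respect to $du\,P(\varepsilon\in dy)$. They can be written as the superposition of $\lfloor(1-\delta)kf(x)/r_\pm\rfloor$ independent copies of $\Pi_{r_\pm}$ and an independent remainder. For the remainder, $E\sum(1+|\varepsilon_i|)\le C\delta k$.

Call a window *good* if all its copies satisfy (17) and both remainders satisfy $\sum(1+|\varepsilon_i|)\le2C\delta k$. For large $n$, a window is good with probability at least

$$\tfrac14\exp\big[-(1-\delta)kf(x)\{J(\theta_+)+J(\theta_-)+2\eta\}\big]\ge n^{-1+\nu},$$

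for some $\nu>0$. So a good window exists with probability tending to one. At its center,

$$\lambda_{\min}(S_\pm)\ge\rho f(x)/3,\qquad\Big|\sum\nolimits^\pm\psi_{\theta_\pm}(u_i,\tilde\varepsilon_i)\Big|\le Ck\{\delta+\omega_n(L+1)\},$$

where $C$ and $\rho$ do not depend on $\delta$. By (13), $|\vartheta_\pm-\theta_\pm|\le C\delta+o(1)$. Taking $\delta$ small gives $P(G_n>\gamma')\to1$. ∎

It remains to prove part (c). In view of Lemma 5.1, we need only show that (5) implies $\gamma^*<\infty$. The proof of (16) used only (5), and (16) gives $G_n\le2R\max\sigma$ with probability tending to one. By (12), $\gamma^*\le2R\max\sigma$. ∎

### 5.3. *Longer Windows: Proof of Theorem* 3.2 *for* $c=\infty$

Large errors do most harm when they fall where $|M|$ is largest. The next lemma shows that confining them to such a set costs only a constant factor in probability, however many of them are needed.

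**LEMMA 5.4.** *Let $0<a'<a$ and $0<\delta<1$. There are $\eta>0$ and $C$, depending only on $a,a',\delta$, such that every compound Poisson process $U$ with positive jumps and $EU(1)\le\eta$ satisfies*

$$P(U(1)>a)\le C\,P(U(\delta)>a').$$

*Proof of Lemma* 5.4. Put $d=(a-a')/2$ and $j_0=\lceil a'/d\rceil$, and define $\eta$ by $(e\eta/d)^{d/a'}=\delta^2$. Order the jumps on $[0,1]$ as $\xi_1\ge\xi_2\ge\cdots$, breaking ties by independent uniform labels. Let $j$ be the least index with $\xi_1+\dots+\xi_j>a'$, and $j=\infty$ if there is none. Given the sizes and labels, the jump times are independent and uniform. Hence

$$P(U(\delta)>a')\ge E[\delta^j;\,j<\infty].$$

If $j_0<j<\infty$, then $\xi_j\le b:=a'/(j-1)\le d$. In that case $U(1)>a$ requires that $\Sigma=\sum_{i>j}\xi_i$ exceed $d$.

Reveal the labelled sizes in decreasing order, and stop at the $j$th. By the strong Markov property, the remaining ones form a Poisson process whose mean measure is a restriction of the original one. They are at most $b$, and their sum has mean at most $\eta$. Conditionally, therefore, $Ee^{\lambda\Sigma}\le\exp\{\eta(e^{\lambda b}-1)/b\}$ for $\lambda>0$. The choice $e^{\lambda b}=d/\eta$ bounds the conditional probability of $\Sigma>d$ by

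$$(e\eta/d)^{d/b}=\delta^{2(j-1)}\le\delta^j .$$

Thus $P(U(1)>a)\le P(j\le j_0)+E[\delta^j;\,j_0<j<\infty]\le\delta^{-j_0}E[\delta^j;\,j<\infty]$. ∎

For $L>0$, write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$ with $\varepsilon_i''=\varepsilon_i\mathbb I\{|\varepsilon_i|>L\}$, and put $\eta_L=E|\varepsilon''|$. Then $\eta_L\to0$ as $L\to\infty$. Let $U_L$ be the compound Poisson process of unit rate with successive jumps $|\varepsilon_1''|,|\varepsilon_2''|,\dots$. Since $c=\infty$, we have $e^{-\nu k}=o(h)$ for every $\nu>0$.

Fix $d>0$. Outside an event of probability $o(h)$, the sum in $q_n$ differs from $\sum_{i\le k}|\varepsilon_i''|$ by at most $(\eta_L+d)k$, because the $\varepsilon_i'$ are bounded. Outside another such event, $U_L(k/2)\le\sum_{i\le k}|\varepsilon_i''|\le U_L(2k)$. Lemma 5.4, applied to $U_L/k$ after a linear change of time, compares $U_L$ at any two fixed multiples of $k$. So for $s>0$, $0<a'<a$ and every sufficiently large $L$,

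$$h^{-1}P(U_L(sk)>ak)\le Cq_n(a')+o(1), \tag{18}$$

$$q_n(a)\le Ch^{-1}P(U_L(sk)>a'k)+o(1), \tag{19}$$

where $C$ depends only on $s,a,a'$.

We next isolate the large errors in $\hat\gamma$. Let $g$ be Lipschitz on $[0,1]$ and let $\chi$ be bounded. By Bernstein's inequality, $k^{-1}\sum^\pm g(u_i)\chi(X_i,\varepsilon_i)$ deviates from its mean by a fixed amount with probability $o(h)$. Apply this on a grid of mesh $\delta h$. With probability tending to one, every grid cell also holds at most $C\delta k$ design points. The average and its mean then vary by at most $C\delta$ within a cell. Hence the deviation is $o_P(1)$ uniformly in $t\in[h,1-h]$.

In particular $S_\pm(t)=f(t)\mathbf K+o_P(1)$ uniformly. At far points, $m$ contributes $o_P(1)$ to $\hat\gamma$, by uniform continuity. Since $|E\varepsilon'|\le\eta_L$, we obtain, uniformly in far $t$ and in $i$,

$$\hat\gamma(t)=\frac1k\sum_{X_i\in(t-h,t+h]}w_i(t)\varepsilon_i''+R_n(t),\qquad w_i(t)=\pm\frac{\sigma(t)}{f(t)}M(u_i)+o_P(1). \tag{20}$$

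The sign is that of the half window containing $X_i$. Also $|R_n(t)|\le C\eta_L+o_P(1)$, with $C$ independent of $L$.

*Proof of* (11). Choose $a>a^*$ with $Da<\gamma'$. Take $O(1/h)$ intervals $I$ of length $4h$ such that each window lies in one of them. A Poisson sample of mean size $2n$ has at least $n$ members with probability at least $1/2$. By monotonicity, with $s=8\max f$,

$$P\Big(\sum_{X_i\in I}|\varepsilon_i''|>ak\Big)\le2P(U_L(sk)>ak).$$

By (18), with $a^*<a'<a$, this is $o(h)$ for large $L$. Then (20) gives $G_n\le Da+C\eta_L+o_P(1)$, and it suffices to take $L$ large. ∎

*Proof of* (12). Let $0<\gamma'<Da_1$. We show that for some $\nu>0$

$$P(G_n>\gamma')\ge1-\exp\{-\nu q_n(a_1)\}-o(1). \tag{21}$$

With $a_1<a^*$ this gives (12). It also gives the last assertion of Theorem 3.2(b).

Choose $0<a<a_1$ and $D'<D$ with $D'a>\gamma'$. There are closed intervals $I\subset(0,1)\setminus\{\tau\}$ and $V\subset(0,1)$, of positive length, such that $\sigma(t)|M(u)|/f(t)\ge D'$ on $I\times V$. Place at least $|I|/(3h)$ disjoint windows in $I$. Call an observation in one of them *aligned* if

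$$u_i\in V,\qquad|\varepsilon_i|>L,\qquad\pm M(u_i)\varepsilon_i>0 .$$

For either sign of $\varepsilon_i$, the last condition holds in exactly one of the two half windows.

With probability tending to one, our sample contains a Poisson sample of mean size $n/2$. In that sample, the sums of the aligned $|\varepsilon_i|$ over the different windows are independent. Each is stochastically at least $U_L(sk)$, with $s=|V|\min f/2$. By (19), the probability that some aligned sum exceeds $ak$ is at least the right side of (21), with $\nu$ independent of large $L$.

Condition on the indices and values of all aligned observations in our sample, and choose the first window whose aligned sum exceeds $ak$. The other observations are i.i.d., with the original law conditioned on an event of probability at least $P(|\varepsilon|\le L)\ge1/2$. Their sum of $|\varepsilon_i''|$ over the chosen window has conditional mean at most $Ck\eta_L$. It is therefore at most $k\sqrt{\eta_L}$, except with conditional probability at most $C\sqrt{\eta_L}$.

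At the center of that window, (20) then gives $\hat\gamma\ge D'a-C\sqrt{\eta_L}-o_P(1)$. Letting $n\to\infty$ and then $L\to\infty$ proves (21), and completes the proof of Theorem 3.2. ∎

*Proof of Proposition* 4.1. Fix $d>0$, and apply (B) as in Corollary 3.2 to each of the $O(1/h)$ intervals of length $4h$ used above. For small $b$, with probability tending to one, the sum of $|\varepsilon_i''|\mathbb I\{|\varepsilon_i|\le bk\}$ over every window is at most $(C\eta_L+d)k$.

The expected number of observations with $|\varepsilon_i|>bk$ is bounded. With probability tending to one, they lie more than $2h$ from each other and from $0$, $1$ and $\tau$. Letting $d$, $b$ and $1/L$ tend to zero in (20), we obtain

$$G_n=\|M\|_\infty\max_{i\le n}\frac{\sigma(X_i)|\varepsilon_i|}{kf(X_i)}+o_P(1).$$

The main term is a maximum of $n$ i.i.d. variables. Its distribution function at $\gamma$ converges to the stated limit, which is continuous in $\gamma$. Theorem 3.1(c) completes the proof. ∎

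### 5.4. *The Slope between Jumps: Proof of Theorem* 3.3

We keep the notation and the Poisson construction of Section 5.1. Fix $R$, and let $t=\tau+z/n$ with $|z|\le R$.

Let $g$ be Lipschitz on $[0,1]$, and let $\chi_i$ be either $1$ or $\sigma(X_i)\varepsilon_i$. The sum $\sum^\pm g(u_i)\chi_i$ differs from its value at $z=0$ by at most

$$\frac Ck\sum_{|z_i|\le2k}|\chi_i|+C\sum_{\operatorname{dist}(z_i,\{0,k,-k\})\le R}|\chi_i|. \tag{22}$$

This bound has bounded expectation, so it is $O_P(1)$.

With probability tending to one, $Z_n$ is continuous and piecewise $C^1$ between consecutive $z_i$. Differentiate the normal equations, using $h\,du_i/dt=\mp1$ and the fact that the weighted residuals sum to zero. This gives $Z_n'(z)=\Delta_++\Delta_-$, where

$$\Delta_\pm=\pm h\,\hat m_\pm'(t)=e_2^\top\hat\theta_\pm-e_1^\top S_\pm^{-1}\frac1k\sum\nolimits^\pm K'(u_i)p(u_i)\{Y_i-p(u_i)^\top\hat\theta_\pm\}.$$

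Thus $\Delta_\pm=k^{-1}\sum^\pm Q_n^\pm(u_i)Y_i$, where $Q_n^\pm$ is a linear combination of $K$, $uK$, $K'$ and $uK'$. Applied to responses $a+bu_i$, this linear form returns exactly $b$.

By (22) and the law of large numbers, the four coefficients of $Q_n^\pm$ converge in probability, uniformly in $z$. Write the limit function as $Q_\infty/f_0$. Then $Q_\infty=K\beta^\top p-K'e_1^\top\mathbf K^{-1}p$ for some $\beta\in\mathbb R^2$, and the exactness just noted gives $\int Q_\infty p=e_2$. The function $Q$ has the same form, and $\int Qp=e_2$ by (6). Since $\mathbf K$ is invertible, $Q_\infty=Q$.

In each half window, write

$$\begin{aligned}Y_i={}&m_0(t)+\gamma\mathbb I\{X_i>t\}\pm hm_0'(t)u_i+\tfrac12h^2\{m_0''(\tau)+o(1)\}u_i^2\\&+\gamma\big(\mathbb I\{X_i\ge\tau\}-\mathbb I\{X_i>t\}\big)+\sigma(X_i)\varepsilon_i .\end{aligned}$$

The constant terms contribute nothing to $\Delta_++\Delta_-$, and the two linear terms cancel. By (6), the quadratic terms contribute $h^2(b_\tau+o_P(1))$. The difference of indicators involves $O_P(1)$ observations and contributes $O_P(1/k)$. The sums $\sum^\pm g(u_i)\sigma(X_i)\varepsilon_i$ are $O_P(\sqrt k)$ at $z=0$, and they vary by $O_P(1)$ by (22). Hence, uniformly over the points of $[-R,R]$ where the derivative exists,

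$$\sqrt k\,Z_n'(z)=\sqrt{nh^5}\,\{b_\tau+o_P(1)\}+\xi_n+o_P(1), \tag{23}$$

where

$$\xi_n=\frac1{f_0\sqrt k}\sum_{|z_i|\le k}Q(|z_i|/k)\,\sigma(X_i)\varepsilon_i .$$

The variable $\xi_n$ is a Poisson sum. Its log-characteristic function at $y$ tends to $-s_\tau^2y^2/2$ by dominated convergence, because $E\varepsilon=0$ and $E\varepsilon^2=1$. Deleting the terms with $|z_i|\le R$ changes $\xi_n$ by $o_P(1)$ and makes it independent of those observations. So $\xi_n$ is asymptotically $N(0,s_\tau^2)$ and asymptotically independent of the marked points in $[-R,R]$.

Since this normal law has no atoms, (23) shows that $Z_n'$ has one strict sign on $[-R,R]$ with probability tending to one. That sign is asymptotically independent of the marked points. It is positive with limiting probability $\Phi(\kappa b_\tau/s_\tau)$.

Finally, choose $R$ so large that $n(\hat\tau-\tau)$, $T_-$ and $T_+$ lie in $(-R,R)$, except with arbitrarily small probability. The process $W_n$ takes the same successive values as $Z$, and these values are distinct. Its jump points converge to those of $Z$, and $Z_n-W_n=o_P(1)$ on $[-R,R]$ by Theorem 3.1(a). With probability tending to one, the supremum of $Z_n$ on $[-R,R]$ therefore comes from the interval corresponding to $[T_-,T_+)$.

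On that interval $Z_n$ is strictly monotone. Its envelope is maximal at the right end if the slope is positive, and at the left end otherwise. Letting $R\to\infty$ completes the proof. ∎
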